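# Tight Mistake Bounds for Two-dimensional Weighted Majority Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abe, Li and Nakamura [ALN95] proposed three weighted majority algorithms, WMP1, WMP2 and WMP3, for on-line learning of binary relations with few row and column types. They proved a mistake bound for WMP2, conjectured that WMP1 has no non-trivial one, and asked for an average case analysis. We study these questions for $n\times n$ relations, with weights on unordered pairs as in their analysis. We prove the conjecture: with two row types and two column types, WMP1 can be made to err on all but $O(n)$ of the $n^2$ entries, for any fixed clipping interval common to rows and columns. WMP3 can be made to err $\Omega(n^2)$ times. We then show that, with $k$ types on each side, $k\to\infty$ and $k\le\sqrt n$, the worst case number of mistakes of WMP2 is $(1+o(1))\,n^{3/2}\sqrt{\log_\alpha k}$, where $\alpha$ is its promotion factor. In this range the published bound can be improved by a factor of two and no more. The same formula holds for the one-dimensional algorithm of Goldman and Warmuth. Finally, we give relations on which both algorithms make $\Omega(n^{3/2}\sqrt{\log k})$ mistakes with high probability even when the entries arrive in uniformly random order.

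## 1 Introduction

A natural way to predict whether two words can be combined is to consult words that have behaved similarly in the past. Goldman, Rivest and Schapire [GRS93] studied the underlying problem in the mistake bound model [Lit88], as that of predicting the entries of an $n\times m$ binary matrix with at most $k$ distinct rows. Goldman and Warmuth [GW95] gave an algorithm, here called WMP0, which keeps a weight for each pair of rows and takes a vote in the current column. It makes at most $km+n\sqrt{3m\log_2 k}$ mistakes.

Abe, Li and Nakamura [ALN95] assumed in addition that there are at most $l$ distinct columns, and introduced weights for pairs of columns. Their algorithm WMP2 takes a vote in the current row and column, while WMP1 and WMP3 take a vote among all past examples. All three did better than WMP0 in experiments. Only for WMP2 was a bound proved, and for $n=m$ and $k=l$ it reads
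$$kn+2n^{3/2}\sqrt{\log_2 k}. \tag{1}$$
The authors expected that WMP1 has no non-trivial worst case bound. They also observed that their bound far exceeded the number of mistakes on randomly ordered trials, and suggested an average case analysis.

Two lower bounds are relevant. The closer is that of [GRS93], who used projective geometry to force $\Omega(n^{3/2})$ mistakes, on square matrices with two row types, from a class of one-dimensional algorithms called row-filter algorithms. The other, due to Nakamura and Abe [NA95] and quoted in [ALN95], is $kl+(n-k)\log_2k+(m-l)\log_2l$ for every algorithm. Neither decides the conjecture or accounts for the factor $\sqrt{\log k}$ in (1). Nor can a bound for all algorithms do so when $k$ is small: Herbster, Pasteris and Pontil [HPP16] achieve $O((n+m)\min(k,l)\log(n+m))$ mistakes by matrix exponentiated gradient (see also [HPT20]). We know of no later work that determines the performance of the weighted majority algorithms themselves.

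We first prove the conjecture, by forcing $n^2-O(n)$ mistakes from WMP1 on a square relation with two types on each side. When WMP1 compares two rows in a column where one of them has not been seen, it effectively guesses the missing entry. A wrong guess lowers the weight between identical rows, and low weights lead to further wrong guesses. We show that a border of constant width sustains this effect to the end of the session. A quadratic lower bound remains however the weight of a row or column with itself is chosen. A different construction gives a quadratic lower bound for WMP3.

Next we treat WMP2. A sharper form of the argument in [GW95, ALN95] replaces the constant 2 in (1) by $1+o(1)$ as $k\to\infty$. We prove a matching lower bound for $k\le\sqrt n$. It also shows that in this range, for square matrices, the right constant in place of Goldman and Warmuth's $\sqrt3$ is 1. The idea of presenting the entries of an incidence structure comes from [GRS93]. We use the denser graphs of Füredi [Für96], and add a mechanism that keeps the row vote and the column vote wrong together while weights between similar rows grow almost as large as $k$.

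Finally, we consider a fixed relation presented in random order, which is the setting of the simulations in [ALN95]. For suitable square relations, WMP2 and WMP0 still make $\Omega(n^{3/2}\sqrt{\log k})$ mistakes. Thus, for $k\le\sqrt n$, averaging over the order improves (1) by at most a constant factor.

## 2 The Learning Model and the Algorithms

We write a relation as an $n\times m$ matrix $R$ with entries $\pm1$, where $-1$ stands for the label 0 of [ALN95]. It is a *$(k,l)$-relation* if it has at most $k$ distinct rows and at most $l$ distinct columns. At each trial the learner is given an unseen cell $(i,j)$, predicts its label, and is told $R(i,j)$. We let $M$ equal $R$ on previously seen cells and 0 elsewhere. When we specify only the beginning of an order of trials, the remaining cells follow arbitrarily.

There is a weight $u(i,i')$ for each unordered pair of distinct rows and a weight $v(j,j')$ for each unordered pair of distinct columns, as in Section 5 of [ALN95]. These start at 1. WMP1 and WMP3 also use *self-weights* $u(i,i)$ and $v(j,j)$. At a trial $(i,j)$ define the votes
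$$U=\sum_{i'}u(i,i')M(i',j),\qquad V=\sum_{j'}v(j,j')M(i,j'),$$
$$W=\sum_{i',j'}u(i,i')\,v(j,j')\,M(i',j').$$
An algorithm predicts $+1$ exactly when its vote is positive. In particular, negative cells presented at the very beginning cause no mistakes.

Fix $\beta\in[0,1)$, and put $\alpha=2/(1+\beta)$ and $\gamma=2-\alpha$. Bound (1) corresponds to $\beta=0$, that is, $\alpha=2$.

**WMP2** votes by $U+V$. After a mistake it multiplies $u(i,i')$ by $\alpha$ if $M(i',j)=R(i,j)$, and by $\gamma$ if $M(i',j)=-R(i,j)$. It updates $v(j,j')$ in the same way according to $M(i,j')$.

**WMP0(X)** votes by $U$ and updates only $u$, by the same rule. **WMP0(Y)** does likewise with $V$ and $v$.

**WMP4** runs WMP0(X) and WMP0(Y) and takes a weighted majority of their predictions. It errs whenever both do.

**WMP3** votes by $W$ and updates as WMP2 does. Its self-weights remain 1.

**WMP1** votes by $W$ and has constants $0<\lambda<1<\Lambda$. After a mistake it multiplies each $u(i,i')$ by
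$$\frac{\sum_{j':\,M(i',j')=R(i,j)}v(j,j')}{\sum_{j':\,M(i',j')=-R(i,j)}v(j,j')}, \tag{2}$$
clipped to $[\lambda,\Lambda]$. It updates each $v(j,j')$ symmetrically, with the same interval. Both updates use the weights from before the trial. A positive number divided by zero is $\infty$, and $0/0$ will not occur. Self-weights start at a constant $s_0>0$, and after each trial every self-weight $s$ is replaced by $\max\{s_0,\Lambda s\}$. Our proofs apply equally if this last step is taken only after mistakes. The experiments of [ALN95] use $\lambda=1/2$ and $\Lambda=2$.

Implicit constants may depend on $\beta,\lambda,\Lambda,s_0$. Except in Theorem 4.1, we take $m=n$.

## 3 Worst Case Performance of WMP1 and WMP3

### 3.1 Forcing WMP1 to Err Almost Everywhere

**Theorem 3.1** *Fix $0<\lambda<1<\Lambda$, and let $\theta=\ln(1/\lambda)/\ln(\Lambda/\lambda)$.*

*(a) There are an $n\times n$ $(2,2)$-relation and an order on which WMP1 makes $n^2-O(n)$ mistakes.*

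*(b) There are an $n\times n$ $(2,2)$-relation and an order on which WMP1 makes at least $(\theta-o(1))n^2$ mistakes, even if its self-weights are reset to arbitrary positive values before every trial.*

For the parameters of the experiments, $\theta=1/2$.

(Proof) We present an $N\times N$ *core*, with rows and columns indexed by $\mathbb Z_N$, in $N$ rounds. Given an enumeration $\sigma_1,\dots,\sigma_N$ of $\mathbb Z_N$, round $t$ consists of the cells $(i,i+\sigma_t)$ in any order. Put
$$S_t=\{\sigma_1,\dots,\sigma_t\},\qquad c_t=\max_{s\ne0}|S_t\cap(S_t+s)|,\qquad T=\lfloor N^{1/5}\rfloor.$$
Through round $t$, two core rows have been seen together in at most $c_t$ core columns. The same holds with rows and columns exchanged.

**Lemma 3.1** *Fix $\varepsilon>0$ and an integer $L\ge1$, and let $N$ be large.*

*(i) Some enumeration has $c_T\le1$ and $c_t\le(t/N+\varepsilon)t$ for all $t>T$.*

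*(ii) If $L$ divides $N$, some enumeration has $c_T\le1$ and $\sigma_t\equiv t\pmod L$ for all $t$.*

(Proof) For (i), take a random enumeration. If $c_T>1$, one of at most $T^4$ non-trivial equations $\sigma_a-\sigma_b=\sigma_c-\sigma_d$ holds. Each has probability at most $2/(N-3)$, so the total probability is $o(1)$. For $s\ne0$, the mean of $|S_t\cap(S_t+s)|$ is at most $t^2/N$, and exchanging one element of $S_t$ changes this count by at most 2. By Azuma's inequality it exceeds its mean by $\varepsilon t$ with probability at most $e^{-\varepsilon^2t/8}$. A union bound over $s$ and $t>T$ gives (i).

For (ii), choose $\sigma_1,\dots,\sigma_T$ greedily in the required residue classes. At each step avoid the values $x+y-z$ and the solutions of $2\sigma=x+y$, where $x,y,z$ range over earlier choices. This excludes at most $T^3+2T^2<N/L$ values and keeps all non-zero differences distinct. Complete the enumeration within each residue class arbitrarily. □

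Let $h=\lceil\max_{t\ge1}\Lambda t\lambda^{t-3}\rceil$, and let $L$ be a constant chosen below. Let $N$ be the largest multiple of $L$ not exceeding $n-Lh$. The $O(1)$ rows outside the core are *border rows*. Divide them into $L$ classes, indexed by the residues modulo $L$, each of size at least $h$. Do the same for columns. The cells in both a border row and a border column form the *corner*. Let $R=+1$ on the core and the corner, and $R=-1$ elsewhere. This is a $(2,2)$-relation.

We begin by presenting each border row of class $c$ in the core columns congruent to $c$, and each border column of class $c$ in the core rows congruent to $c$. These cells are negative and cause no mistakes. Now every row and column has a seen cell, and each core row or column has at least $h$ seen negative cells. The rounds follow.

At a core trial $(i,j)$ in round $t$, let $w$ be the least of the weights $u(i,a)$ and $v(j,b)$, over border rows $a$ and border columns $b$. Let $z$ be the greatest of the weights $u(i,i')$ and $v(j,j')$, over core indices $i'\ne i$ and $j'\ne j$. Call the trial *masked* if
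$$tz\le\lambda hw.$$

**Lemma 3.2** *If all earlier core trials were masked mistakes, then a core trial in round $t$ has*
$$z\le\lambda^{2(t-1)}(\Lambda/\lambda)^{c_t},$$
*whether or not the corner has been presented.*

(Proof) Consider a masked mistake $(i,j)$ in round $t'$, and another core row $i'$ for which $(i',j)$ is unseen. Row $i'$ has at most $t'$ seen positive cells, all in core columns other than $j$. It has at least $h$ seen negative cells in border columns. So the ratio (2) is at most $\lambda$.

Hence, of the two cells that rows $i,i'$ have in a given core column, the first presented multiplies $u(i,i')$ by $\lambda$. The second multiplies it by at most $\Lambda$. In round $t$ the two rows have had at least $2(t-1)$ core trials, of which at most $c_t$ were of the second kind. Corner trials do not affect $u(i,i')$. The argument for columns is the same. □

**Lemma 3.3** *While the corner is unseen, a masked trial is a mistake, whatever the positive self-weights are.*

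(Proof) Column $j$ contributes $v(j,j)U$ to $W$, and $U\le tz-hw\le0$. Outside column $j$, each core row $i'$, including $i$, contributes at most $u(i,i')(tz-hw)\le0$. The border rows have only negative seen cells. Thus $W\le0$, while the label is $+1$. □

While the corner is unseen, every core mistake multiplies the weights defining $w$ by $\lambda$. So, if all earlier core trials were masked mistakes, $w=\lambda^{t-1}$. By the two lemmas, the current trial is then also a masked mistake provided that
$$t\lambda^{t-2}(\Lambda/\lambda)^{c_t}\le h. \tag{3}$$
By the choice of $h$, this holds whenever $c_t\le1$.

*Part (b).* Take $L=1$ and the enumeration of Lemma 3.1(i), and leave the corner until last. For $T<t\le(\theta-2\varepsilon)N$ we have $c_t\le(\theta-\varepsilon)t$. Since $(\Lambda/\lambda)^\theta=1/\lambda$, the left side of (3) is at most $t\lambda^{-2}(\Lambda/\lambda)^{-\varepsilon t}=o(1)$. Every trial in the first $\lfloor(\theta-2\varepsilon)N\rfloor$ rounds is therefore a mistake. As $\varepsilon$ is arbitrary, (b) follows.

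*Part (a).* Choose $L$ so large that
$$\rho:=(\lambda\Lambda^{L-1})^{1/L}>\max\{1,\lambda\Lambda\}.$$
Use the enumeration of Lemma 3.1(ii), and put $t_0=\lceil\ln^2N\rceil$, which is less than $T$ for large $N$. By (3), the first $t_0$ rounds consist of masked mistakes. Now present the corner. This changes each weight other than the self-weights by at most a constant factor. Then present the remaining rounds.

We show by induction that each remaining trial $(i,j)$ has the following properties.

- It is a masked mistake.
- It multiplies $u(i,a)$ by $\Lambda$ for every border row $a$ whose class is not $j\bmod L$.
- It multiplies $v(j,b)$ by $\Lambda$ for every border column $b$ whose class is not $i\bmod L$.

Consider a trial in round $t>t_0$. Along the trials of a core row, $j\bmod L$ runs cyclically through all residues, and so does $i\bmod L$ along a core column. The induction hypothesis therefore gives
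$$w=\Omega(\lambda^{t_0}\rho^{\,t-t_0}).$$
If $t\le T$, Lemma 3.2 gives $z=O(\lambda^{2t})$, so $w/z=\Omega(\lambda^{-t_0})$. If $t>T$, the same lemma with $c_t\le t$ gives $z=O((\lambda\Lambda)^t)$, so
$$w/z=\Omega\big((\lambda/\rho)^{t_0}\,(\rho/(\lambda\Lambda))^{T}\big).$$
Both bounds grow faster than any power of $N$. Hence $w\ge N^2z$ for large $N$, and the trial is masked.

If the class of a border row $a$ is not $j\bmod L$, then $(a,j)$ is unseen. For this row, the numerator of (2) is at least $w$ because of the corner, and the denominator is at most $Nz$. So a mistake multiplies $u(i,a)$ by $\Lambda$. Border columns are treated in the same way.

It remains to show that the trial is a mistake. Write
$$W=u(i,i)V+v(j,j)U+C,$$
where $C$ collects the cells outside row $i$ and column $j$. We have $U,V\le Nz-w\le-w/2$. Each row and column has had at most $t+O(1)$ mistakes, so $w\ge e^{-O(t)}$ and $|C|\le n^2e^{O(t)}$. There have been at least $(t-1)N$ mistakes in all, and fewer than $t$ of them were in row $i$. Therefore $u(i,i)\ge s_0\Lambda^{(t-1)N}\lambda^t$, and $W<0$ for large $N$.

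Thus all $N^2=n^2-O(n)$ core trials are mistakes. □

### 3.2 A Quadratic Lower Bound for WMP3

Replacing the update rule of WMP1 by that of WMP2 does not restore a subquadratic bound.

**Theorem 3.2** *For every $\beta\in[0,1)$ there are an $n\times n$ $(2,2)$-relation and an order on which WMP3 makes at least $(1/16-o(1))n^2$ mistakes.*

(Proof) Take a core of size $N=\lfloor(n-1)/4\rfloor$, a further row $a$ and a further column $b$. The remaining $h\ge3N$ rows and $h$ columns are *ballast*. Let $R(i,j)=-1$ exactly when neither $i$ nor $j$ is a core index.

First present $(a,j)$ and $(i,b)$ for all core $i,j$. Only the first of these trials is a mistake, and it changes no weight. Next present the $h^2$ cells in both a ballast row and a ballast column. This changes only weights between two ballast rows or two ballast columns. Then present $(a,b)$, which is predicted correctly because $W=2N-h^2<0$. Finally, present the core as in Lemma 3.1(i).

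Consider a trial $(i,j)$ in round $t$, and suppose that all earlier core trials were mistakes. Then $u(i,a)=v(j,b)=y$, where $y=\alpha^{t-1}$. Weights within the core are at most $z=\alpha^{c_t}$, and weights between core and ballast are 1. Hence
$$W\le-h^2-y^2+2Nyz+N^2z^2.$$
For $t\le T$ we have $z\le2$, so $W\le-9N^2+4N^2+4N^2<0$. For $T<t\le(1-2\varepsilon)N$ we have $y/z\ge\alpha^{\varepsilon t-1}\ge3N$, and again $W<0$. All these rounds consist of mistakes, and $\varepsilon$ is arbitrary. □

## 4 Worst Case Performance of WMP2

### 4.1 An Improved Upper Bound

The following proof uses the 'force' of a mistake from [GW95, ALN95]. The gain comes from making all types share one bound on the total weight.

**Theorem 4.1** *On an $n\times m$ relation with at most $k$ row types, WMP2 makes at most*
$$km+n\sqrt{m\log_\alpha\big(k(1+m^2/n^2)\big)}$$
*mistakes, and WMP0(X) makes at most $km+n\sqrt{m\log_\alpha k}$. The transposed bounds hold for WMP2 and WMP0(Y).*

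(Proof) At a mistake, the correct voters weigh no more than the incorrect ones. Since $\alpha-1=1-\gamma$, the total weight never increases.

Let row type $p$ have $n_p\ge1$ rows and $\mu_p$ mistakes, of which $f_{pj}$ are in column $j$. Weights within a type never decrease. Let $F_p$ be the total number of multiplications by $\alpha$ applied to weights within type $p$. Any two of its mistakes in the same column account for one such multiplication. So
$$2F_p\ge\sum_jf_{pj}(f_{pj}-1)\ge\sum_j\max\{f_{pj}-1,0\}^2.$$
With $x_p=2F_p/n_p^2$, the Cauchy–Schwarz inequality gives $\mu_p\le m+n_p\sqrt{mx_p}$.

Give each diagonal pair weight 1. The mean of $\log_\alpha u$ over the $n_p^2$ ordered pairs of type $p$ is $x_p$, so these weights sum to at least $n_p^2\alpha^{x_p}$. Put $\pi_p=n_p/n$. The bound on the total weight yields $\sum_p\pi_p^2\alpha^{x_p}\le B$, where $B=1+m^2/n^2$ for WMP2 and $B=1$ for WMP0(X). By concavity of the logarithm,
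$$\sum_p\pi_px_p=\sum_p\pi_p\log_\alpha(\pi_p\alpha^{x_p})+\sum_p\pi_p\log_\alpha\frac1{\pi_p}\le\log_\alpha B+\log_\alpha k.$$
Therefore $\sum_p\mu_p\le km+n\sqrt m\sum_p\pi_p\sqrt{x_p}\le km+n\sqrt{m\log_\alpha(kB)}$. □

### 4.2 A Matching Lower Bound

**Theorem 4.2** *For every $\beta\in[0,1)$ and $\varepsilon>0$ there is $k_0$ with the following property. If $k_0\le k\le\sqrt n$, there are an $n\times n$ $(k,k)$-relation and an order on which each of WMP2, WMP0(X), WMP0(Y) and WMP4 makes at least $(1-\varepsilon)n^{3/2}\sqrt{\log_\alpha k}$ mistakes.*

Together with Theorem 4.1, this shows that the worst case for WMP2 and WMP0 is $(1+o(1))n^{3/2}\sqrt{\log_\alpha k}$ as $k\to\infty$ with $k\le\sqrt n$.

(Proof) Fix a small $\delta>0$. All asymptotics are as $k\to\infty$, uniformly in $n\ge k^2$. Put
$$g=\lfloor(k-1)/2\rfloor,\qquad x=\lfloor(1-\delta)\log_\alpha g\rfloor,$$
and let $r$ be the least positive integer with $\gamma^r\le1/g$. Both $x$ and $r$ are $O(\log k)$. By the Siegel–Walfisz theorem [Dav00], which gives the prime number theorem in progressions uniformly for moduli of logarithmic size, there is a prime $d\equiv1\pmod x$ with
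$$(1-2\delta)\sqrt{nx}\le d\le(1-\delta)\sqrt{nx}.$$

**Lemma 4.1** (Füredi [Für96]) *There is a $d$-regular bipartite graph with $(d^2-1)/x$ vertices on each side in which any two vertices have at most $x$ common neighbors.*

(Proof) Let $H\le\mathbb F_d^*$ have order $x$. On each side take the $H$-orbits of non-zero vectors of $\mathbb F_d^2$, and join the orbits of $a$ and $b$ if $a\cdot b\in H$. For given $a$ there are $xd$ such vectors $b$, forming $d$ orbits. Linearly independent $a,a'$ have $x^2$ common solutions, forming $x$ orbits. Dependent vectors in different orbits have none. □

*The relation.* Choose a prime $q\in[n^{1/8},2n^{1/8}]$. Let $N$ be $(d^2-1)/x$ rounded up to a multiple of $q^2$. Divide $N$ *core rows* into *blocks* of size $q^2$, and distribute the blocks as evenly as possible among $g$ *groups*. Each group has at most $2N/g$ rows. Identify each block with the affine plane $\mathbb F_q^2$, and select $r\le q$ directions.

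For each line of a selected direction in each block, create a *separator column*. It is positive on all core rows of the group containing that block. Create also $2q$ *guard rows* for each selected direction, and $D=\lfloor\delta n\rfloor$ *decoy rows*. Make the same construction with rows and columns exchanged. This uses
$$N+rN/q+2qr+D\le(1-\delta+\delta^2+o(1))n$$
rows and as many columns, and we pad to $n$. The $N\times N$ core is positive, and every cell not yet declared positive is negative. There are at most $2g+1\le k$ row types, and likewise for columns.

*The order.* Map the two sides of the graph of Lemma 4.1 into the core rows and core columns by independent uniformly random injections. Its edges become a set $P$ of core cells. There are three stages.

1. Present each separator column in the core rows outside its group, and in the guard rows of its direction. Present each cell in a decoy row and a core column independently with probability $1/d$. Do the same with rows and columns exchanged.
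2. Present each separator column in the rows of its line. Then present each separator row in the columns of its line.
3. Present $P$.

Stage 1 contains only negative cells and changes no weight.

**Lemma 4.2** *For WMP2 and WMP0(X), after Stage 2 the weight between core rows in different groups is at most $1/g$. The weight from a core row to a decoy row, a separator row, or a row in another block of its own group is 1. The transposed statements hold for WMP2 and WMP0(Y).*

(Proof) Consider a Stage 2 trial $(i,s)$, where $s$ is a separator column. Fewer than $q$ positive cells have been seen in column $s$. Their rows still have weight 1 to $i$, because two points lie on only one line. The $2q$ guards seen in column $s$ also have weight 1 to $i$, because $i$ lies on only one line of that direction. Hence $U\le-q$.

Fewer than $r$ positive cells have been seen in row $i$. Their columns still have weight 1 to $s$, because two lines meet at most once. Hence $V<r\le q$, and both algorithms err.

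Each core row thus makes $r$ mistakes, and each multiplies its weight to every core row of another group by $\gamma$. The other rows named in the lemma are unseen in these $r$ columns. Trials in separator rows do not change any row weight involving a core row, since no core cell has yet been seen. Likewise, trials in separator columns change none of the weights used in the transposed argument. □

Call $(i,j)\in P$ *good* if the following conditions and their transposes hold.

- (G1) No other cell of $P$ in column $j$ has its row in the block of $i$.
- (G2) At most $d/(\delta g)$ other cells of $P$ in column $j$ have their row in the group of $i$.
- (G3) At least $D/(3d)$ decoy rows were presented in column $j$ and in no other column $j'$ with $(i,j')\in P$.

Fix an edge of the graph. Condition (G1) fails with probability at most $dq^2/N=o(1)$. The count in (G2) has mean at most $2d/g$, so (G2) fails with probability at most $2\delta$. The count in (G3) is binomial with mean
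$$(D/d)(1-1/d)^{d-1}\ge D/(ed)\to\infty,$$
so (G3) fails with probability $o(1)$. We may therefore fix the random choices so that at least $(1-5\delta)|P|$ cells are good.

Consider $U$ at a good cell $(i,j)$, for WMP2 or WMP0(X). During Stage 3 a weight between core rows is promoted at most $x$ times. By Lemma 4.2, (G1) and (G2), the core rows contribute at most $\alpha^x(d/(\delta g)+d/g)$.

There are $r$ separator rows seen positive in column $j$. The weight from $i$ to one of them can be promoted only by a trial of row $i$ in the block of $j$. By the transpose of (G1) there has been no such trial, so they contribute at most $r$.

The decoys counted in (G3) still have weight 1 to $i$. Since $d^2\le nx$, their number is at least $\delta d/(4x)$. All remaining contributions are non-positive. Thus
$$\frac Ud\le\frac{2g^{-\delta}}{\delta}+\frac rd-\frac{\delta}{4x}<0$$
for large $k$. Symmetrically, $V<0$ for WMP2 and WMP0(Y). Every good cell is therefore a mistake for all four algorithms. Finally,
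$$|P|=d(d^2-1)/x\ge\big((1-2\delta)^3-o(1)\big)n^{3/2}\sqrt x,$$
and the theorem follows on taking $\delta$ small. □

The term $kn$ in (1) is also necessary.

**Proposition 4.1** *For $\beta=0$ and $3\le k\le n$, there are an $n\times n$ $(k,k)$-relation and an order on which WMP2 makes $\Omega(kn)$ mistakes.*

(Proof) Put $g=\min\{\lfloor(k-1)/2\rfloor,\lfloor n/3\rfloor\}$ and $N=g\lfloor n/(3g)\rfloor$. Use a relation of the preceding form, with $g$ equal groups on each side of an $N\times N$ core. This time take one separator for each core row and each core column, and $g$ decoys on each side.

Present each separator against the core indices outside its group. Present the $p$-th decoy row against the $p$-th column group, and symmetrically. Then present each core row and column against its own separator. In each of these last trials, neither the row nor the column has a seen positive cell. So they are mistakes, and all core weights between different groups become zero.

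Finally, present a perfect matching between each row group and each column group. At such a trial $(i,j)$, the only positive contribution to $U$ comes from the separator of $j$, and is at most 1. The decoy for the group of $j$ contributes $-1$, since row $i$ has had no trial in that group. So $U\le0$, and similarly $V\le0$. This gives $gN=\Omega(kn)$ mistakes. □

## 5 Performance on Randomly Ordered Trials

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For every $\beta\in[0,1)$, all large $n$ and $2\le k\le n$, there is an $n\times n$ $(k,k)$-relation on which, with probability $1-o(1)$ over a uniformly random order, each of WMP2, WMP0(X), WMP0(Y) and WMP4 makes at least $c\,n^{3/2}\sqrt{\ln k}$ mistakes.*

(Proof) Suppose first that $k\ge3^{10}$. Let $K=3^s$ be the largest power of 3 not exceeding $\min\{k,\sqrt n\}$. Assign each vector of $\mathbb F_3^s$ to $\lfloor n/K\rfloor$ indices, and assign the zero vector to the indices left over. Let $R(i,j)=+1$ exactly when the vectors of $i$ and $j$ have inner product 1.

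Call row $i'$ *exceptional* for $i$ if its vector is a multiple of the vector of $i$. There are at most $3n/K+K\le4n/K$ such rows. For each sign pattern, the number of columns $j$ in which $(R(i,j),R(i',j))$ has that pattern is the same for all non-exceptional $i'$.

If $k<3^{10}$, put $K=3^{10}$ and let $R$ be positive exactly on a principal square of side $\lfloor n/3\rfloor$. In this case only $i$ is exceptional for $i$. In both cases $R$ is symmetric, each column has at most $n/3$ positive cells, and there are at least $n^2/10$ positive cells in all.

Generate the order by giving the cells independent uniform times $\tau(i,j)\in[0,1]$. For a sufficiently small absolute constant $\eta>0$, put
$$t_0=n^{-0.9},\qquad t_1=\sqrt{\eta\ln K/n}.$$
We show that with high probability every prediction in $(t_0,t_1]$ is $-1$.

Fix $(i,j)$ and condition on $\tau(i,j)=t\in(t_0,t_1]$. For $i'\ne i$, call a column *shared* if its cells in rows $i$ and $i'$ both have times less than $t$. Column $j$ is not shared. Let $C_{i'}$ be the number of shared columns. Let $\hat u(i')$ be the product over shared columns of the following factors:

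- $1$ if the later of the two cells is negative;
- $\alpha$ if both cells are positive;
- $\gamma$ if the later cell is positive and the earlier is negative.

Call $i'$ *early* if in some shared column both times are at most $t_0$. For WMP2 or WMP0(X), if all predictions in $(t_0,t)$ were $-1$, then $u(i,i')=\hat u(i')$ unless $i'$ is early. In every case both numbers lie in $[0,2^{C_{i'}}]$.

**Lemma 5.1** *With conditional probability $1-O(n^{-9})$, the following hold.*

*(i) $2^{C_{i'}}\le n^{0.01}$ for all $i'\ne i$.*

*(ii) $\sum_{i':\,\tau(i',j)<t}R(i',j)\hat u(i')\le-n^{0.09}/2$.*

*(iii) Fewer than 40 early rows $i'$ have $\tau(i',j)<t$.*

(Proof) First expose the times in row $i$. By Chernoff's bound, except with probability $e^{-n^{\Omega(1)}}$, at most $2nt$ of them are below $t$ and at most $2nt_0$ are below $t_0$.

Let $Y(i')$ be the expectation of $\hat u(i')$ given row $i$. By independence of the columns, $Y(i')=\prod_{j'\ne j}(1+\psi_{j'})$. Here $\psi_{j'}$ depends only on $\tau(i,j')$ and the signs $R(i,j'),R(i',j')$. It vanishes unless $\tau(i,j')<t$, and $|\psi_{j'}|\le t$. On the event above, $|\ln Y(i')|\le4nt^2$, so
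$$K^{-4\eta}\le Y(i')\le K^{4\eta}. \tag{4}$$

We claim that, except with probability $e^{-n^{\Omega(1)}}$, there is $w$ such that $0.9w\le Y(i')\le1.1w$ for all non-exceptional $i'$. If $k<3^{10}$, this follows from (4) with $w=1$. Otherwise, view $\ln Y(i')$ as a function of the times in row $i$. It is a sum of independent terms bounded by $2t$ in absolute value, with total variance at most $4nt^3$. Its mean is the same for all non-exceptional $i'$, apart from an error $O(t^2)$ due to the omission of column $j$. Bernstein's inequality and a union bound prove the claim.

By (4), $w\ge K^{-4\eta}/1.1$. Therefore
$$\sum_{i'\ne i}R(i',j)Y(i')\le\frac{1.1wn}3-0.9w\Big(\frac{2n}3-\frac{4n}K\Big)+\frac{4n}KK^{4\eta}$$
$$\le wn\Big(-\frac7{30}+\frac{3.6}K+4.4K^{8\eta-1}\Big)\le-\frac{wn}5\le-n^{0.99}, \tag{5}$$
where we used $3^{10}\le K\le\sqrt n$ and the smallness of $\eta$.

Now fix times in row $i$ with these properties. The other rows are independent. Each $C_{i'}$ is binomial with mean at most $2nt^2\le\eta\ln n$, so
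$$\Pr[C_{i'}\ge0.01\ln n]\le(100e\eta)^{0.01\ln n}\le n^{-10}.$$
This gives (i). Also $\mathbb E\,4^{C_{i'}}\le n^{3\eta}$. By Cauchy–Schwarz, truncating $\hat u(i')$ at $n^{0.01}$ changes its mean by at most $n^{-4}$.

The variables
$$Z_{i'}=\mathbf 1[\tau(i',j)<t]\;R(i',j)\min\{\hat u(i'),n^{0.01}\}$$
are independent, and each indicator is independent of $\hat u(i')$. By (5), their sum has mean at most $-tn^{0.99}+tn^{-3}$. Its variance is at most $tn^{1.02}$. By Bernstein's inequality, the sum exceeds $-tn^{0.99}/2$ with probability at most $\exp(-\Omega(tn^{0.96}))$. Since $t>n^{-0.9}$, this and (i) give (ii).

Finally, each row is both early and seen in column $j$ with probability at most $2nt_0^2t$, independently of the others. The expected number of such rows is at most $2n^{0.2}t_1\le n^{-1/4}$. So 40 or more occur with probability at most $n^{-10}$. □

The events in the lemma depend only on the times. By a union bound, with probability $1-o(1)$ they and their transposes hold for every cell with time in $(t_0,t_1]$. We then proceed by induction on time. If all earlier predictions in this interval were $-1$, then for WMP2 and WMP0(X)
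$$U\le-n^{0.09}/2+40n^{0.01}<0.$$
Likewise $V<0$ for WMP2 and WMP0(Y). So all four algorithms predict $-1$ throughout the interval.

With probability $1-o(1)$ the interval contains at least $n^2t_1/20$ positive cells, and each is a mistake. Since $\ln K=\Omega(\ln k)$, the theorem follows. □

Theorem 4.1, Proposition 4.1 and Theorem 5.1 together show that (1) has the right order for every $k$.

**Corollary 5.1** *For $\beta=0$ and $2\le k\le n$, the worst case number of mistakes of WMP2 on $n\times n$ $(k,k)$-relations is $\Theta(kn+n^{3/2}\sqrt{\log k})$.*

## 6 Concluding Remarks

The three two-dimensional algorithms of [ALN95] all did well in experiments, but their worst cases are very different. On square relations with two types on each side, WMP2 makes $\Theta(n^{3/2})$ mistakes, WMP3 makes $\Theta(n^2)$, and WMP1 can be wrong almost everywhere. Our results are asymptotic, so they do not conflict with experiments on matrices with a few dozen rows. They do show that random order alone cannot give WMP2 a guarantee of smaller order when $k\le\sqrt n$. Such a guarantee would need a further assumption on the relation.

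We have not determined the leading constant of WMP2 for fixed $k$, or its worst case for very unequal dimensions. It also remains open whether WMP1 and WMP3 make $o(n^2)$ mistakes in random order on every relation with boundedly many types.
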